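# A Nearly Tight Lower Bound for Stochastic Fictitious Play with Small Gumbel Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dziwoki and Horčík showed that Stochastic Fictitious Play (SFP) finds an $\varepsilon$-Nash equilibrium of a zero-sum game with $n$ strategies per player and payoffs in $[0,1]$ in $O(\log n/\varepsilon^2)$ expected iterations, using Gumbel perturbations of scale $\beta=\Theta(1/\varepsilon)$. We show that this scale cannot be reduced by more than a polylogarithmic factor. Let $\ell=\lceil\ln(n/\varepsilon)\rceil$. For an absolute constant $C$, whenever $\beta\ge1$ and $\min\{n,1/\varepsilon\}\ge\beta\ell^C$, we construct a game, depending on $n,\varepsilon,\beta$, on which SFP needs more than $n/(\beta\varepsilon^3\ell^C)$ iterations with probability at least $9/10$. An upper bound shows that, in this range, the dependence on all three parameters is optimal up to a power of $\ell$.

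## Introduction

Best-response oracles make it possible to approximate Nash equilibria (NE) of large zero-sum games while storing few strategies. With ordinary oracles, the running time remains polynomial in the number $n$ of pure strategies (Hazan and Koren 2016). Dziwoki and Horčík (2025) studied oracles that perturb the utilities before they respond. They proved that *Stochastic Fictitious Play* (SFP) then needs only $O(\log n/\varepsilon^2)$ expected iterations.

Their theorem uses Gumbel noise of scale $\beta=\Theta(1/\varepsilon)$, so the oracle must be tuned to the target accuracy. In contrast, their results for Double Oracle use noise of constant size. It is natural to ask whether SFP can also do with smaller perturbations. The tuning comes from a regret bound against an arbitrary opponent, while each player in SFP faces only another copy of the algorithm.

In this paper, we determine the cost of smaller perturbations. Let $\ell=\lceil\ln(n/\varepsilon)\rceil$, and assume $\beta\ge 1$ and $\min\{n,1/\varepsilon\}\ge\beta\ell^C$ for a suitable constant $C$. We construct a game on which SFP needs more than $n/(\beta\varepsilon^3\ell^C)$ iterations with probability at least $9/10$ (Theorem 6). The two ends of this range are of particular interest.

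- Suppose $n\ge1/\varepsilon$ and $\beta=1/(\varepsilon\ell^C)\ge1$. Then SFP may need $n/\varepsilon^2$ iterations. A polylogarithmic reduction of the noise thus turns the logarithmic dependence on $n$ into a linear one.
- For $\beta=1$, games with only $\mathrm{polylog}(1/\varepsilon)$ strategies already require $\varepsilon^{-3}/\mathrm{polylog}(1/\varepsilon)$ iterations. Hence no bound of the form $\mathrm{poly}(n)/\varepsilon^{3-c}$ with $c>0$ holds.

The lower bound is our contribution. To certify that it cannot be improved, we also include a proof of the upper bound $O(n\ell^3/(\beta\varepsilon^3))$ for $1\le\beta\le1/\varepsilon$ (Theorem 7). The hard game depends on $n,\varepsilon,\beta$, and we have not optimized the large constant $C$.

The construction rests on the fact that each change of the best response increases the unnormalized duality gap by a constant in expectation. Ordinarily, the changes become rarer as the gap grows. We couple a fast and a slow oscillator so that the gain of the fast one is passed to the slow one, and the changes remain frequent despite the noise. We then run many such games one after another.

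## Related Work

Fictitious Play (FP) without noise converges in zero-sum games (Robinson 1951), but it can be slow. Daskalakis and Pan (2014) showed this under adversarial tie-breaking. Wang (2025) obtained the rate $t^{-1/3}$ without ties, and Abernethy, Lazarsfeld, and Wibisono (2026) obtained $t^{-1/k}$ for every $k\ge2$. These are the closest constructions to ours, and we borrow Wang's idea of an outer loop that undoes the progress of an inner one. They prescribe the trajectory exactly, so their analysis does not apply to SFP. By Theorem 7, the rates with $k>3$ cannot survive Gumbel noise of any fixed scale $\beta\ge1$.

SFP with Gumbel noise is the multiplicative weights method with sampled actions and step size $1/\beta$. Bailey, Nagarajan, and Piliouras (2021) studied this process and observed regret close to $\sqrt t$ on random games. For deterministic gradient descent with a constant step size, $O(\sqrt t)$ regret is known in special classes of games (Bailey and Piliouras 2019; Lazarsfeld et al. 2025). Our result rules out a bound $\mathrm{poly}(n)\sqrt t$ for the sampled process.

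We use the Hamiltonian description of continuous-time FP (Ostrovski and van Strien 2011). The coupling of our oscillators imitates phase stability in a synchrotron (McMillan 1945), and our chain of strategies is in the spirit of the bigger-number games of Zhang and Sandholm (2024). Lemma 1(b) is a discrete counterpart of the volume expansion of Cheung and Piliouras (2019).

## Background

A matrix game $\mathbf M$ lists the losses of the row player, which are the rewards of the column player. After $t$ iterations, the vectors $\mathbf p,\mathbf q$ count the rows and columns played so far, including a prescribed initial pair. The *score* of row $i$ is $-(\mathbf{Mq})_i$, and the score of column $j$ is $(\mathbf p^\top\mathbf M)_j$. The *gap* is the best row score plus the best column score.

We consider Algorithm 1 of Dziwoki and Horčík (2025). In each iteration, both players add independent Gumbel $G(0,\beta)$ noise to all their scores and play the best strategy. The algorithm stops at the first $t$ for which the gap is at most $\varepsilon t$; then $\langle\mathbf p/t,\mathbf q/t\rangle$ is an $\varepsilon$-NE. Put $\eta=1/\beta$. By the Gumbel-max trick, the players sample independently from

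$$\mathbf x(\mathbf q)=\mathsf{softmax}(-\eta\mathbf{Mq}),\qquad \mathbf y(\mathbf p)=\mathsf{softmax}(\eta\mathbf M^\top\mathbf p).$$

The *soft gap* is

$$\Phi=\beta\ln\sum_i e^{-\eta(\mathbf{Mq})_i}+\beta\ln\sum_j e^{\eta(\mathbf p^\top\mathbf M)_j}.$$

With at most $n$ strategies per player, it exceeds the gap by between $0$ and $2\beta\ln n$. Playing $\langle i,j\rangle$ increases it by $\beta\ln\sum_kx_ke^{-\eta M_{kj}}+\beta\ln\sum_ly_le^{\eta M_{il}}$. The first-order terms cancel in expectation. Thus, for $\beta\ge1$ and entries in $[-1,1]$, the expected increase is

$$\Theta(\eta)\,\big(E_{j\sim\mathbf y}\mathrm{Var}_{i\sim\mathbf x}M_{ij}+E_{i\sim\mathbf x}\mathrm{Var}_{j\sim\mathbf y}M_{ij}\big).\tag{1}$$

**Lemma 1.** (a) The process $e^{-\eta\Phi}$ is a supermartingale. (b) View SFP as a Markov chain on all pairs of integer vectors. The transition probabilities into any state sum to at most $1$.

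*Proof.* The weighted harmonic mean is concave. Hence every positive matrix $(w_{ij})$ satisfies

$$\Big(\sum_j\frac{y_j}{\sum_kx_kw_{kj}}\Big)\Big(\sum_i\frac{x_i}{\sum_ly_l/w_{il}}\Big)\le1 .$$

For $w_{ij}=e^{-\eta M_{ij}}$, the left side is the expected factor by which $e^{-\eta\Phi}$ changes. For $w_{ij}=e^{\eta M_{ij}}$, it equals $\sum_{i,j}x_i(\mathbf q-\mathbf e_j)\,y_j(\mathbf p-\mathbf e_i)$. ∎

We use the following conventions for the lower bound. Asymptotic notation refers to $\ell\to\infty$, and $c$ denotes positive absolute constants. The hypothesis of Theorem 6 forces $\ell$ to be large when $C$ is large.

Neither shifting all entries nor rescaling $\mathbf M,\beta,\varepsilon$ together changes the run. We therefore multiply $\beta$ and $\varepsilon$ by $2\ell$, keep the value of $\ell$, and allow entries in $[-1,1]$. This affects only $C$, and it ensures $\beta\ge\ell$.

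We say that a strategy *gains $g$ against* an opposing one if each play of the latter adds $g$ to the score of the former. Each play of the former then subtracts $g$ from the score of the latter. Set

$$R=\ell^{14},\qquad L=R^7,\qquad b=L\beta,\qquad\Lambda=5b\ell .$$

The next two sections measure scores in *fine units* of size $1/L$ unless stated otherwise. In these units the noise has scale $b$.

Finally, we may *prune*. In each iteration, we may forbid any set of strategies, chosen from the past, that trail their player's best score by at least $\Lambda$. Over the first $e^{3\ell}$ iterations, this changes the law of the run by at most $2ne^{3\ell}e^{-5\ell}=o(1)$ in total variation.

## Coupled Oscillators

We begin with a game of constant size whose strategies have prescribed initial scores. Let $\Lambda\ell^{12}\le\Delta\le e^{2\ell}$, and put $\Gamma=\Delta/\ell^2$ and $\sigma=\sqrt{\Lambda\Delta}$. Let $K$ be the least number that is at least $\ell^{-5}\sqrt{\Delta/\Lambda}$ and congruent to $2/3$ modulo $4$. Take any $B\ge c\Delta/\ell$ and $\mu=1+o(1)$, and put $A=B/K$. Then

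$$K\ge\ell,\qquad K,\Lambda\le\sigma=o(A),\qquad\sigma=o(\Gamma),\qquad\Gamma=o(B).\tag{2}$$

**Example 1.** The rows have *labels* $\alpha\in\{\pm1,\pm2\}^2$, the columns have labels $\gamma\in\{0,\pm1,\pm2\}^2$, and $\alpha$ gains $\alpha_1\gamma_1+\alpha_2\gamma_2$ against $\gamma$. Let $Q$ be $(A/2,5B/4)$ plus the sum of the column labels played. Let $P$ be minus the sum of the row labels played. The initial scores are chosen so that the scores of $\alpha$ and $\gamma$ are

$$\alpha_1X-(|\alpha_1|-1)A+\alpha_2Q_2-(|\alpha_2|-1)B,\qquad\text{where } X=Q_1+\tfrac34A\operatorname{sgn}\alpha_2,$$

$$\gamma_1P_1-\kappa(\gamma_1)\mu A+\gamma_2P_2-\kappa(\gamma_2)\mu B.$$

Here $\kappa(0)=0$, $\kappa(\pm1)=1$, and $\kappa(\pm2)=3$. The initial scores have the form $B\chi(\alpha)$ and $\mu B\chi(\gamma)$, where $\chi$ depends only on $K$ and $|\chi|\le4$.

The first lemma describes one change of the best response.

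**Lemma 2.** Suppose a player has two candidates, and the new one leads the old one by $r(t-t^*)$ at time $t$, where $1\le r\le6$. Prune the trailing candidate outside the *window* $|t-t^*|<\Lambda$. Counting from an integer time $t'\le t^*-\Lambda$, the old candidate is played $t^*-t'+\xi$ times. Here $|\xi|\le\Lambda+1$, the variable $\xi$ is a constant plus at most $2\Lambda+1$ independent Bernoulli variables, and $E[\xi]=1/2+O(e^{-4\ell})$.

*Proof.* Only the mean needs an argument. Let $Y=t^*+(b/r)Z$ with $Z$ standard logistic. Without pruning, the old candidate is chosen at time $t$ with probability $\Pr(t<Y)$. Thus $E[\xi]=E[\lceil Y\rceil-Y]+O(be^{-5\ell})$, and $b\le e^\ell$. Now

$$\lceil Y\rceil-Y=\frac12+\sum_{k\ge1}\frac{\sin2\pi kY}{\pi k}$$

almost surely. Moreover, $|E[e^{2\pi \mathrm ikY}]|=s/\sinh s$ with $s=2\pi^2kb/r\ge k\ell^2$, so the series contributes $O(e^{-4\ell})$. ∎

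**Lemma 3.** Start Example 1 with $P,Q$ displaced by $O(\Lambda)$, and fix a constant $C_1$. Under a suitable pruning, the following holds with probability at least $1-e^{-2\ell}$ for all $t\le C_1\Gamma A$. All scores are $O(B)$, and the gap has increased by at least $ct/A-O(\sigma)$ and at most $O(t/A+\sigma)$.

*Proof.* We first study the continuous-time flow in which both players always use their best labels. This flow conserves the gap.

*One oscillator.* While $\operatorname{sgn}\alpha_2$ is fixed, the game is a sum of a *fast* oscillator $(X,P_1)$ and a *slow* oscillator $(Q_2,P_2)$. The fast one conserves its share of the gap, the *energy*

$$\mathcal E=\max\{|X|,2|X|-A\}+\max\{0,|P_1|-\mu A,2|P_1|-3\mu A\}.$$

For $1.4A\le\mathcal E\le1.6A$, the motion from $P_1=0$, $X>0$ has the following segments.

| $(\alpha_1,\gamma_1)$ | ends when | duration |
|---|---|---|
| $(2,0)$ | $P_1=-\mu A$ | $\mu A/2$ |
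| $(2,-1)$ | $X=A$ | $(\mathcal E-A)/2$ |
| $(1,-1)$ | $P_1=-2\mu A$ | $A+\mu A-\mathcal E$ |
| $(1,-2)$ | $X=0$ | $(\mathcal E-\mu A)/2$ |

The durations sum to $\omega A$, where $\omega=\mu+1/2$. The other three quarters of the orbit are mirror images. Thus the period $4\omega A$ *does not depend on the energy*.

Let the *angle* $\varphi$ be the time since the start of this orbit. On the third segment,

$$X=(A+\mu A+\mathcal E)/2-\varphi.\tag{3}$$

Each best label leads by at least the minimum of $A/6$ and the distance in time to the nearest change of label. All of this holds for the slow oscillator with $B$ in place of $A$. Up to the displacement, both oscillators start at angle $0$, with energies $3A/2$ and $3B/2$.

*Crossings.* The sign of $\alpha_2$ changes near the times at which $Q_2=0$. We call these changes *crossings* and number them $h=0,1,\dots$. Before crossing $h$, let $t^\circ$ be the time at which the slow angle would reach $(2h+1)\omega B$. Define deviations $e,u$ by

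$$\mathcal E=\tfrac32A+\tfrac13(\mu-1)A+e,\qquad\varphi(t^\circ)\equiv(2h+\tfrac23)\omega A+u\pmod{4\omega A}.$$

They are constant between crossings. Initially $e,u=o(A)$ because $K\equiv2/3\pmod 4$. For now, assume that $|e|,|u|\le A/100$ and that the slow energy lies in $[1.4B,1.6B]$.

Negating all variables and labels preserves the game, so it suffices to treat even $h$. By (3), the incoming motion has $Q_1=e/2-u$ and $Q_2=0$ at $t^\circ$. The column label is $(-1,-2)$, and the row label changes from $(1,1)$ to $(-1,-1)$ when $Q_1+Q_2=0$. This happens at $t^\circ+\tau$, where $3\tau=e/2-u$. At that moment $Q_1=2\tau$, so $X$ jumps from $\frac34A+2\tau$ to $-(\frac34A-2\tau)$. The new energy deviation is $e'=e-4\tau$.

After the jump, the mirror image of (3) gives the fast angle $(2h+\frac43)\omega A-e'/2-Q_1$. Extrapolated back to $t^\circ$, we have $Q_1=3\tau$. The slow angle is unaffected, because near $Q_2=0$ it depends only on $Q_2$. The next crossing comes $2\omega B\equiv\frac43\omega A\pmod{4\omega A}$ later. Hence $u'=-e'/2-3\tau$, that is,

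$$\begin{pmatrix}e'\\u'\end{pmatrix}=\mathbf H\begin{pmatrix}e\\u\end{pmatrix},\qquad\mathbf H=\frac13\begin{pmatrix}1&4\\-2&1\end{pmatrix}.$$

The matrix $\mathbf H$ preserves $e^2+2u^2$ and does not have the eigenvalue $1$. Therefore both $\mathbf H^h$ and $\sum_{i<h}\mathbf H^i$ are bounded uniformly in $h$.

There are no other sign changes. Indeed, the best score with $\alpha_2>0$ minus the best score with $\alpha_2<0$ is a sum of two terms. One has the sign of $Q_2$ and size at least $2|Q_2|$. The other has the sign of $Q_1$ and size at most $3A$. At distance more than $A$ from $t^\circ$, the first term dominates by $\Omega(A)$. At distances between $A/8$ and $A$, the signs agree. Closer to $t^\circ$, the sum equals $2(Q_1+Q_2)$, and all labels other than the three just named trail by $\Omega(A)$.

*Noise.* Away from crossings, we prune the wrong sign of $\alpha_2$, so the oscillators sample independently. Within each oscillator, and at each crossing, we prune as in Lemma 2. Outside the windows, SFP then coincides exactly with the flow modified by a *kick* at every change of label. The kick adds $\xi$ plays of the old label and removes $\xi$ plays of the new one. Inside a window the discrepancy is $O(\Lambda)$.

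A kick increases the gap by $r\xi$, where $r\in[1,6]$ is the slope in Lemma 2. It moves the state along the boundary between two segments, or within one segment in the case of a crossing. Energy and angle are affine there. So the kick adds to $(e,u)$ the product of $\xi$ and a bounded vector that depends only on the type of the change.

Between any two consecutive crossings, each oscillator makes the same sequence of $O(K)$ changes, up to negation. The means $1/2$ therefore contribute the same vector of size $O(K)$ in every such interval. As $\sum_{i<h}\mathbf H^i$ is bounded, their total contribution to $(e,u)$ is $O(K)$ at all times. There are $O(\Gamma)$ kicks altogether, so the errors in the means contribute $O(1)$.

The centered kicks enter $(e,u)$ and the gap with bounded deterministic coefficients. Split them into those of the slow oscillator and the rest; the windows within each family are disjoint. Stop the process if our assumptions fail. By Lemma 2 and the Azuma–Hoeffding inequality, each resulting sum exceeds $\sigma$ in absolute value with probability at most $2\exp(-c\sigma^2/(\Gamma\Lambda))=2e^{-c\ell^2}$. We take a union bound over the $e^{O(\ell)}$ partial sums.

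Outside this event, $e,u=o(A)+O(K+\sigma)=o(A)$. The gap changes by $O(\Gamma+\sigma)=o(B)$, and hence so does the slow energy. Thus the assumptions never fail. Finally, the number of kicks up to time $t$ is $\Theta(t/A)\pm O(1)$, which gives the stated increase of the gap. ∎

## Lower Bound

We now place copies of Example 1 along a chain, in which each block of strategies is eventually overtaken by its player's next block. The chain supplies the initial scores of each copy and collects its gain.

**Example 2.** Put $N=\lfloor n/4\rfloor$, $J=4\ell^2$, $G=\lfloor N/(60\ell^2)\rfloor$, and $\theta=\ell^{-4}$. There are blocks $1,\dots,(G+1)J$, divided into *stages* $0,\dots,G$ of $J$ consecutive blocks. Odd blocks consist of columns and even blocks of rows. Blocks 1 and 2 contain $N$ identical strategies each, and the other blocks of stage 0 contain one strategy. Each later block contains one strategy for every label of its player.

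Define $s^*=2\varepsilon L/\theta$, $\Delta^*=1/(\Lambda s^{*2})$, and

$$\Delta_0=\Delta_1=\Lambda\ell^{12},\qquad\Delta_{g+1}=\min\{(1+\ell^{-2})\Delta_g,\Delta^*\}\ \ (g\ge1),\qquad s_g=(\Lambda\Delta_g)^{-1/2}.$$

Our hypothesis gives $\Delta_0\le\Delta^*\le e^{2\ell}$. Let $\Gamma_g,K_g,\chi_g$ be the data of Example 1 for $\Delta=\Delta_g$.

For a block $k$ in stage $g$, let $d_k$ count the blocks between $k$ and the nearest boundary between two stages. Put

$$a_k=\max\{s_g,\ \ell e^{-d_k/\ell}\}.$$

Then $a_{k+1}/a_k=1+O(1/\ell)$, and $a_k=\ell$ next to a boundary. Also $a_k=s_g$ whenever $d_k\ge\ell^2$, which holds for at least half of each stage.

The gains, in fine units, are the sums of the following.

1. Block $k+1$ gains $a_k$ against block $k$.
2. Every block gains $\theta s_g$ against each earlier opposing block that belongs to stage $g$.
3. Within a stage $g\ge1$, a row labeled $\alpha$ gains $\alpha_1\gamma_1+\alpha_2\gamma_2$ against a column labeled $\gamma$.
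4. A strategy labeled $\nu$ in stage $g\ge1$ gains $4+\chi_g(\nu)\ge0$ against the opponent's last block of stage $g-1$.

We add further strategies, whose gains are given in the original units.

5. Each player has $N$ copies of each of two *pennies* $+1$ and $-1$. A row penny $\alpha$ gains $\alpha\gamma$ against a column penny $\gamma$. Blocks 1 and 2 gain $\delta=1/(\beta R^3)$ against the opposing pennies.
6. Each player has one *witness*, which gains $2\varepsilon$ against all opposing strategies except the other witness.

Each player has at most $n$ strategies, and all entries lie in $[-1,1]$. Both players start with the penny $+1$.

The pennies serve only to lift the first two blocks above the noise. The next lemma is proved in the Appendix.

**Lemma 4.** With probability $1-o(1)$, the following holds at time $t_0=\lceil\beta^2R^{12}\rceil$.

- Blocks 1 and 2 have scores at least $\Delta_0$, and the pennies have negative scores.
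- Every other strategy has been played $O(\beta)$ times.
- For every $t\le t_0$, each witness has been played at most $t/2$ times in the first $t$ iterations.

Note that $s_0t_0=O(\Lambda)$. So, apart from rule 5, the plays before $t_0$ contribute only $O(\Lambda)$ to any score.

**Lemma 5.** Continue from a state described in Lemma 4. Under a suitable pruning, with probability $1-o(1)$, SFP reaches stage $G$ without playing a penny or a witness. Each stage $1\le g<G$ lasts at least $c\Delta_g/s_g$ iterations.

*Proof.* Let $z_k$ count the plays of block $k$. Its *lift* $h_k$ is $a_{k-1}z_{k-1}$ (zero for $k=1$), plus its score from rule 5 if $k\le2$. A player's *floor* $F$ is the sum of $\theta s_{g(l)}z_l$ over all opposing blocks $l$, where $g(l)$ is the stage of $l$. The *surplus* $D$ is the gap minus both floors.

The best score in block $k$ is

$$U_k=F+h_k-a_kz_{k+1}+W_k-\Xi_k.\tag{4}$$

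Here $W_k$ is the contribution of rules 3 and 4, maximized over labels. The correction $\Xi_k\ge0$ comes from rules 2 and 6. It is $O(\Lambda+\theta a_kz_{k+1})$ until the run reaches block $k+3$.

In *phase $k$* we allow only blocks $k$ and $k+1$. Once $U_{k+2}\ge U_k-\Lambda$, we also allow block $k+2$ and call this the *switch*. Phase $k+1$ begins when $U_{k+2}\ge U_k+\Lambda$.

We prove by induction over the phases that this is a legitimate pruning and that the following hold in stage $g$:

- $D\ge c\Delta_g$, and $D$ varies by $O(D/\ell^2)$ within the stage;
- $W_l=O(D/\ell)$ for the current and later blocks.

Before the last two blocks of stage 0 are played, we even have $W_l=O(\Lambda)$.

*One phase.* While block $k+1$ is played, $U_{k+2}-U_k$ grows by $2a_k(1+O(1/\ell))$ per iteration. Indeed, the label terms cancel if blocks $k$ and $k+2$ are in the same stage. Otherwise they change by $O(1)$ per iteration, while $a_k=\Theta(\ell)$. The switch therefore lasts $O(\Lambda/a_k)$ iterations. By (4), the phase lasts $(1+O(1/\ell))h_k/(2a_k)$ iterations and ends with $h_{k+2}=(1/2+O(1/\ell))h_k$.

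At the start of phase $k$, we have $D=h_k+h_{k+1}+O(D/\ell)$. Writing $\rho_k=h_k/D$ at that time, we obtain

$$\rho_{k+1}=1-\rho_k/2+O(1/\ell).\tag{5}$$

Thus $\rho_k\ge1/2-o(1)$ for $k\ge2$, and $\rho_k\ge5/8-o(1)$ for $k\ge4$. From the middle of stage 0 on, $\rho_k=2/3+O(1/\ell)$. A stage $g\ge1$ lasts

$$(1+o(1))\frac D3\sum_k\frac1{a_k}=\Theta(D\ell^2/s_g)\tag{6}$$

iterations, where $k$ ranges over the stage. The upper bound in (6) also holds for stage 0.

*The oscillators.* Let $B$ and $\mu B$ be the final counts of the last column block and the last row block of stage $g-1$. Both are $(1+o(1))\,2D/(3\ell)$, so $\mu=1+o(1)$. Rule 4 gives stage $g$ exactly the initial scores of Example 1, up to a constant of size $O(B)$ for each player.

The column player enters stage $g$ first. Until the row player has entered too, the column label $(0,0)$ leads by $\Omega(B/K_g)$, and we prune the other column labels. The row player's switch and the plays before $t_0$ displace $P,Q$ by $O(\Lambda)$.

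Within the stage, a score is the sum of a block term and a label term. The softmax therefore chooses blocks and labels independently. So the labels follow Example 1 until the column player's switch out of the stage begins. By (6), this takes $\Theta(\Gamma_gA)$ iterations, where $A=B/K_g$.

Lemma 3 shows that the label terms stay $O(B)=O(D/\ell)$ and add $\Theta(\Gamma_g)$ to the gap. The row player leaves the stage after another $O(D/\ell)$ iterations, so this bound on the label terms persists. The lemma fails in some stage with probability at most $Ge^{-2\ell}=o(1)$.

*The surplus.* During phase $k$, whatever one current block gains under rules 1 and 2, the other loses. The same holds for rule 4 in the phase between two stages. A switch changes the block terms by $O(\Lambda)$. A switch between blocks of different stages is so short that it changes all scores by $O(\Lambda)$.

Hence the gap changes by $O(J\Lambda)=o(\Gamma_0)$ in stage 0. In stage $g\ge1$, it grows by $\Theta(\Gamma_g)\pm O(J\Lambda)=\Theta(\Delta_g/\ell^2)$. By (6), the two floors grow by $O(D/\ell^2)$, and their increments agree up to a factor $1+o(1)$.

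Let $D_g$ be the surplus at the start of stage $g$. We get $D_1\ge\Delta_1$ and

$$D_{g+1}\ge(1-c_1\ell^{-2})D_g+c_2\ell^{-2}\Delta_g .$$

The constants $c_1,c_2$ do not depend on the constant in the induction hypothesis. Since $\Delta_{g+1}\le(1+\ell^{-2})\Delta_g$, the bound $D_g\ge\min\{1,c_2/(c_1+1)\}\Delta_g$ propagates.

*Forbidden strategies.* In switch $k$, the switching player's best score is $F+(1/2+o(1))h_k$. Up to the error terms, it is higher between that player's switches. The blocks not yet reached are only $O(\Lambda)$ above the floor at first, and $O(D/\ell)$ above it later. The witnesses are at most $O(\Lambda)$ above it because $2\varepsilon L\le\theta s_g$. The pennies stay negative. All of these trail by more than $\Lambda$.

It remains to consider a block $k$ that has been abandoned. Its deficit grows from $\Lambda$ to $\Omega(D)$ during phase $k+1$, and the next switch changes the deficit by $O(\Lambda)$. From then on, its score can increase only through its label term, which is $O(D/\ell)$. By (4) and (5), the score stays below

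$$F+(\rho_k-\rho_{k+2}+o(1))D=F+(\tfrac34\rho_k-\tfrac12+o(1))D\le F+(\tfrac14+o(1))D,$$

with $F,D$ taken at the start of its stage.

For $k=1$, this is at least $(1/8-o(1))D$ below the best score in switch 3, which is $F+(\frac14+\frac18\rho_1+o(1))D$. In every later switch, the best score is at least $F+(5/16-o(1))D$ for the current $F,D$. The quantity $F+0.3D$ changes by $o(D)$ in stage 0. Afterwards it does not decrease from one stage to the next, since the gap grows and each floor receives about half of the total increase of the floors. Thus abandoned blocks always trail by more than $\Lambda$. This completes the induction, and (6) gives the duration. ∎

**Theorem 6.** There is an absolute constant $C$ with the following property. Let $n\ge2$, $0<\varepsilon\le1/2$, $\ell=\lceil\ln(n/\varepsilon)\rceil$, and $\beta\ge1$, and suppose $\min\{n,1/\varepsilon\}\ge\beta\ell^C$. Then there are a game with entries in $[0,1]$ and at most $n$ strategies per player, and an initial pair, such that SFP with perturbations from $G(0,\beta)$ needs more than $n/(\beta\varepsilon^3\ell^C)$ iterations with probability at least $9/10$.

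*Proof.* Use Example 2. By Lemmas 4 and 5, until stage $G$ is reached, each witness is played at most $t/2$ times in the first $t$ iterations. In the original units, both witnesses then have scores at least $\varepsilon t$. The gap is at least $2\varepsilon t$, so SFP does not stop.

All but $O(\ell^3)$ stages have $\Delta_g=\Delta^*$. Reaching stage $G$ thus takes at least

$$\frac{cG\Delta^*}{s^*}=\frac{cG}{\Lambda s^{*3}}=\frac n{\beta\varepsilon^3\ell^{O(1)}}$$

iterations. The number claimed in the theorem is at most $e^{3\ell}$, so pruning changes the probability by $o(1)$. ∎

## Upper Bound

We return to the original units and to entries in $[0,1]$.

**Theorem 7.** Let $n\ge2$, $0<\varepsilon\le1/2$, and $1\le\beta\le1/\varepsilon$. On every game with at most $n$ strategies per player, and from every initial pair, SFP with perturbations from $G(0,\beta)$ stops after $O(n\ell^3/(\beta\varepsilon^3))$ expected iterations.

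*Proof.* Run $T$ iterations from an arbitrary state. Let $f_t^2$ be the law of the state $(\mathbf p,\mathbf q)$ after $t$ of them, and let $\zeta_t$ be the increase of its entropy in the next iteration. Counting states shows that the average of $\zeta_t$ is at most $\zeta=2n\ln(T+1)/T$.

Let $\Pi$ be the transition kernel. The inequality $\ln v\ge2-2/\sqrt v$ and Lemma 1(b) give

$$\zeta_t=\sum_{z,z'}\Pi(z,z')f_t(z)^2\ln\frac{f_t(z)^2}{f_{t+1}(z')^2}\ge\sum_{z,z'}\Pi(z,z')\big(f_t(z)-f_{t+1}(z')\big)^2 .$$

Write $f^i=f_t(\mathbf r-\mathbf e_i,\mathbf q)$ and $\mathbf x=\mathbf x(\mathbf q)$. The states $(\mathbf r-\mathbf e_i,\mathbf q)$ and $(\mathbf r-\mathbf e_k,\mathbf q)$ can both move to $(\mathbf r,\mathbf q+\mathbf e_j)$, and $y_j(\mathbf r-\mathbf e_i)\ge y_j(\mathbf r)/e$. The triangle inequality yields

$$\sum_{\mathbf r,\mathbf q}\sum_{i,k}x_ix_k(f^i-f^k)^2=O(\zeta_t).\tag{7}$$

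Let $\mathbf d_{ik}$ be row $i$ of $\mathbf M$ minus row $k$. For $0<\lambda\le\eta$, put $\mathbf y_\lambda(\mathbf p)=\mathsf{softmax}(\lambda\mathbf M^\top\mathbf p)$, and define

$$\|\mathbf w\|^2=\mathrm{Var}_{i\sim\mathbf x}(\mathbf{Mw})_i=\tfrac12\sum_{i,k}x_ix_k(\mathbf d_{ik}\mathbf w)^2,$$

$$I_\lambda=\tfrac12\sum_{i,k}x_ix_k\mathrm{Var}_{\mathbf y_\lambda}(\mathbf d_{ik}),\qquad V_\lambda=E_{j\sim\mathbf y_\lambda}\|\mathbf e_j\|^2=I_\lambda+\|\mathbf y_\lambda\|^2 .$$

One play changes softmax probabilities, and hence variances, by a factor of at most $e$.

We evaluate $S=E\sum_{i,k}x_ix_k\,\mathbf d_{ik}\mathbf y_\lambda(\mathbf p+\mathbf e_i)$ in two ways. Symmetrizing in $i,k$ and differentiating along the segment from $\mathbf p+\mathbf e_k$ to $\mathbf p+\mathbf e_i$ gives $S\ge c\lambda E[I_\lambda]$. Substituting $\mathbf r=\mathbf p+\mathbf e_i$ before symmetrizing gives

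$$S=\tfrac12\sum_{\mathbf r,\mathbf q}\sum_{i,k}x_ix_k\big((f^i)^2-(f^k)^2\big)\mathbf d_{ik}\mathbf y_\lambda(\mathbf r)=O\big(\sqrt{\zeta_tE[V_\lambda]}\big),$$

by Cauchy–Schwarz and (7).

Let a bar denote expectation and averaging over the $T$ iterations. Fix $\lambda_0\le\eta$, and let $V=\sup_{\lambda_0\le\lambda\le\eta}\overline{V_\lambda}$. We have shown that $\overline{I_\lambda}=O(\sqrt{\zeta V}/\lambda)$ on this interval.

Put $\mathbf w=\mathbf y_{\lambda_0}$ and $\mathbf u=\mathbf M^\top\mathbf p$. The derivative of $\mathbf d\,\mathbf y_s$ in $s$ is $\mathrm{Cov}_{\mathbf y_s}(\mathbf d,\mathbf u)$. The integral $\int s\,\mathrm{Var}_{\mathbf y_s}(\mathbf u)\,ds$ is a difference of entropies, so it is at most $\ln n$. By Cauchy–Schwarz,

$$\|\mathbf y_\lambda-\mathbf w\|^2\le\ln n\int_{\lambda_0}^\eta I_s\frac{ds}s .$$

Consequently, both $\overline{I_\lambda}$ and $\overline{\|\mathbf y_\lambda-\mathbf w\|^2}$ are $O(Z)$, where $Z=\sqrt{\zeta V}\ln n/\lambda_0$.

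Next consider $\mathbf x^\top\mathbf{Mw}\in[0,1]$. In one iteration, the change of $\mathbf w$ moves it by at most $\lambda_0$. When column $j$ is played, the change of $\mathbf x$ decreases it by $\int_0^\eta\mathrm{Cov}_{\mathbf x^s}(\mathbf{Me}_j,\mathbf{Mw})\,ds$, where $x^s_i\propto x_ie^{-sM_{ij}}$. Twice this covariance is at least $\|\mathbf w\|^2/e-e\|\mathbf e_j-\mathbf w\|^2$. Moreover, $E_j\|\mathbf e_j-\mathbf w\|^2=I_\eta+\|\mathbf y_\eta-\mathbf w\|^2$. Telescoping gives $\eta\overline{\|\mathbf w\|^2}=O(1/T+\lambda_0+\eta Z)$.

The same bound follows for $\eta V$. Solving it for $V$, we obtain

$$\eta V=O\big(1/T+\lambda_0+\eta\zeta\ln^2n/\lambda_0^2\big).$$

Take $\lambda_0=(\eta\zeta\ln^2n)^{1/3}$; if this exceeds $\eta$, then $\eta V_\eta\le\lambda_0$ trivially. The argument for the column player is symmetric. By (1), $\Phi$ increases by $O(1+\lambda_0T)$ in expectation over the $T$ iterations. This is at most $\varepsilon T/2$ when $T$ is a sufficiently large constant multiple of $n\ell^3/(\beta\varepsilon^3)$.

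Split the run into epochs of this length. By Lemma 1(a), the negative part of the change of $\Phi$ in an epoch has conditional mean at most $\beta\le\varepsilon T/4$. So the positive part has conditional mean at most $3\varepsilon T/4$. If SFP enters epoch $k$, then $\Phi>\varepsilon(k-1)T$ at that time. Initially $\Phi=O(\beta\ell)=O(\varepsilon T)$. Optional stopping, applied to the sum of the positive parts, bounds the expected number of epochs by a constant. ∎

## Conclusions

For $\beta\ge1$ and $\min\{n,1/\varepsilon\}\ge\beta\ell^C$, the worst-case expected number of iterations of SFP with Gumbel noise is $n/(\beta\varepsilon^3)$ up to a power of $\ell$. In particular, the noise scale chosen by Dziwoki and Horčík is necessary for logarithmic complexity, up to a polylogarithmic factor. We have not located the transition within that factor, and we have not treated other noise distributions. We also leave open whether a single finite game, independent of $\varepsilon$, attains the exponent $3$.

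## Appendix

*Proof of Lemma 4.* We work in the original units and ignore the rounding of times. Call blocks 1 and 2 the *leaders*. Call a strategy *idle* if it is neither a leader nor a penny. Let $Q$ be the sum of the column pennies played, and let $P$ be minus the sum of the row pennies played. The row pennies have scores $\pm Q$, and the column pennies have scores $\pm P$, each up to a term common to both signs.

Up to time $t_0$, rules 2 and 6 and the slopes $a_1=a_2=s_0$ contribute $O(\beta/R^2)$ to any score. We do not prune before $t_1=\beta^2R^4$. Instead, we discard the event, of probability $o(1)$, that a strategy trailing by $5\beta\ell$ is played before then.

*Idle strategies.* While the idle scores lie in $[-\beta,\beta]$, each idle strategy is played with probability at most $e^2/N$. We have $N\ge\beta R^4$ and $\beta\ge\ell$. By Chernoff's bound, with probability $1-o(1)$, each is played $O(\beta)$ times up to $t_1$.

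Rules 1, 3, and 4 connect a strategy with $O(\ell^2)$ idle strategies, through gains of size $O(\ell/L)$. So the idle scores indeed remain $o(\beta)$. The probability that a witness fills more than half of some initial segment is at most $2\sum_{t\ge1}2^t(e^2/N)^{t/2}=o(1)$. We stop the process if any of these bounds fails.

*The pennies raise the soft gap.* Put $\Phi'=\Phi-2\beta\ln N$. For $t\le\beta^2R^3$ we have $\delta t\le\beta$, so $\Phi'=|P|+|Q|+O(\beta)$. Each player then plays the better penny with probability at least $c$. If $\min\{|P|,|Q|\}\le2\beta$, the drift of $\Phi'$ is at least $c/\beta$ by (1). The drift is always nonnegative.

If $|P|,|Q|>\beta$, one of them drifts toward zero at rate at least $c$. It is $P$ when $PQ>0$, and $Q$ otherwise. While $\Phi'<12\beta R$, the minimum of $|P|,|Q|$ therefore falls to $\beta$ within $O(\beta R)$ expected iterations. The next $\beta$ iterations contribute a total drift of at least $c$.

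By optional stopping, $\Phi'$ reaches $12\beta R$ after $O(\beta R)$ such cycles in expectation, that is, after $O(\beta^2R^2)$ expected iterations. With probability $1-o(1)$, this happens by time $\beta^2R^3$. By Lemma 1(a), $\Phi'$ then stays above $11\beta R$ except with probability $e^{-R}$.

*Both leaders rise.* Between times $\beta^2R^3$ and $t_1$ we have $\delta t\le\beta R$, so $|P|+|Q|\ge8\beta R$. The row player plays the penny $\operatorname{sgn}Q$ whenever $|Q|>2\beta R$, and the analogous statement holds for the column player.

If $|Q|\le2\beta R$, then $|P|\ge6\beta R$. Hence $Q$ moves monotonically at unit speed and leaves this interval within $4\beta R+1$ iterations. It then continues outward for at least $3\beta R$ iterations. So the row player plays pennies at least $t_1/4$ times, and by symmetry so does the column player.

From $t_1$ until $t_0$, both leaders therefore have scores at least $\beta R/5$, which exceeds $\Delta_0/L$. We prune all idle strategies during this period.

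*The pennies die out.* Relative to their leaders, the pennies have scores $\pm Q-w_r$ and $\pm P-w_c$. Both $w_r$ and $w_c$ now increase by between $\delta/2$ and $2\delta$ per iteration. From $t_2=\beta^2R^7$ on, they are at least $2w$, where $w=\beta R^4/6$. Define

$$f=\beta\ln(1+2e^{-\eta w_r}\cosh\eta Q),\qquad g=\beta\ln(1+2e^{-\eta w_c}\cosh\eta P).$$

Primes denote derivatives in $Q$ and $P$, respectively. Let $X,Y$ be the probabilities that the row and column player play a penny. The expected increments of $Q$ and $P$ are $g'$ and $-f'$. The quantities $f,f'',X$ and $g,g'',Y$ change by factors $1+O(\eta)$ in one iteration, and $\eta=o(1)$. Since the first-order terms cancel, the drift of $f+g$ is at most

$$f''Y+g''X-\tfrac\delta3(X+Y).$$

Let $\phi(v)$ be $v/w$ truncated to $[-1,1]$, and put $\psi=f'\phi(P)-g'\phi(Q)$. Except with probability $O(e^{-R})$, a column penny is played only when it equals $\phi(P)$. The same holds for row pennies and $\phi(Q)$. Also $|f'|\le X$ and $|\partial f'/\partial w_r|\le\eta X$, and likewise for $g$. The drift of $\psi$ is therefore at least

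$$\tfrac12(f''Y+g''X)-O(1/w+\eta\delta)(X+Y)-O(e^{-R}).$$

We have $1/w+\eta\delta=o(\delta)$. Thus $\Psi=f+g-2\psi$ has drift at most $-\frac\delta4(X+Y)+O(e^{-R})$.

Since $X=1-e^{-\eta f}$ and $Y=1-e^{-\eta g}$, we have $\Psi=(1+o(1))(f+g)$ and $X+Y\ge c\min\{1,\Psi/\beta\}$. Put $\Psi_0=\beta e^{-20\ell}$. By concavity, $\Psi+\beta\ln(\Psi/\Psi_0)$ has drift at most $-c\delta$ while $\Psi>\Psi_0$. It is at least $-O(\beta)$ when this first fails.

By (1) and Markov's inequality, $f+g\le\Phi\le\beta R^8$ at time $t_2$ with probability $1-o(1)$. Hence $\Psi$ falls to $\Psi_0$ within $O(\beta^2R^{11})$ expected iterations. With probability $1-o(1)$, this happens at a time $t_3=o(t_0)$.

At that time, the pennies trail the leaders by at least $19\beta\ell$. Their deficits grow afterwards, so we prune them. Their scores are at most $\delta t_3+\beta$ at time $t_3$, and they then fall by $\delta$ per iteration. Thus they are negative at $t_0$. ∎
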